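# Shallow Decision Trees Are Exactly as Approximable as Hitting Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a decision tree (DT) of smallest depth can be approximated in terms of the maximum difference $\delta_{\max}$, the largest Hamming distance between a positive and a negative example. The problem is known to contain HITTING SET with sets of size $\delta_{\max}$. Our main result shows that this special case is the hardest one: a DT whose depth is at most $\delta_{\max}$ times the optimum can be computed in polynomial time. The result holds for arbitrary ordered domains, and the degree of the polynomial does not depend on $\delta_{\max}$. Under the Unique Games Conjecture the ratio is optimal for every value $\delta_{\max}\ge 2$, even on Boolean data.

## 1 Introduction

The depth of a decision tree bounds the number of tests needed to make a classification, and hence the length of its explanation. Finding a shallowest tree that fits given data is NP-hard, so it is natural to ask which properties of the data make the task easier. We consider the following optimization problem.

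MINIMUM DECISION TREE DEPTH (DTD): the input is a set $E$ of positive and negative examples over integer-valued features. The goal is a DT of smallest depth that classifies $E$ without error, where each test compares one feature with a threshold. We write $\mathrm{opt}(E)$ for this depth.

Ordyniak and Szeider (2021) showed that DTD contains HITTING SET. The size of the sets becomes the *maximum difference* $\delta_{\max}$, the largest number of features on which a positive and a negative example disagree. They observed that $\delta_{\max}$ is small on standard benchmarks, and proved that DTD is fixed-parameter tractable in the depth, $\delta_{\max}$, and the domain size. Eiben et al. (2023) removed the domain size from this list. The parameter has since been used for tree ensembles (Komusiewicz et al. 2023) and for trees with outliers (Gahlawat and Zehavi 2024).

Small sets make HITTING SET easier in a second way. With sets of size at most $\Delta$ it has a polynomial-time $\Delta$-approximation (Bar-Yehuda and Even 1981; Hochbaum 1982). We ask whether this guarantee survives unchanged when we pass from hitting sets to trees:

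> *Does DTD have a polynomial-time $\delta_{\max}$-approximation?*

There is reason for doubt. The trees that encode hitting sets are paths. In a general tree, the order of the tests matters, and each test must serve all the branches below it. Testing all features on which two examples differ need not help in a branch that contains neither example. Moreover, an optimal tree may depend on features that are not needed to separate the classes (Ordyniak and Szeider 2021, Lemma 10), and it may test one feature many times.

The standard guarantee for DTD is $\mathcal O(\log|E|)$ (Moshkov and Zielosko 2011; Cicalese, Laber, and Saettler 2014). For the related problem of identifying an example, see Bshouty and Makhoul (2018) and Szyfelbein (2026). We are not aware of a published ratio that depends on $\delta_{\max}$ alone.

Our main result (Theorem 4) answers the question affirmatively. Known hardness results for HITTING SET supply the matching lower bound (Theorem 3). Table 1 summarizes the situation.

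| Depth obtained | Running time | Source |
|---|---|---|
| $\mathrm{opt}$ | FPT in $\mathrm{opt}+\delta_{\max}$ | Eiben et al. (2023) |
| $\mathcal O(\log\lvert E\rvert)\cdot\mathrm{opt}$ | polynomial | greedy algorithm |
| $\delta_{\max}\cdot\mathrm{opt}$ | polynomial | **Theorem 4** |
| $(\delta_{\max}-\varepsilon)\cdot\mathrm{opt}$ | Unique-Games-hard | Theorem 3 |

Table 1: Guarantees for DTD.

The core of the algorithm is a linear program that describes what an optimal tree does at each step on *partly erased* examples, which need not occur in the data. We round it by running this fractional tree on the part of the input discovered so far. When a test reveals more of the input, the simulation continues from its current step instead of restarting. In this way the rounding loss is paid only once along each branch.

## 2 Preliminaries

**Classification problems.** We largely use the notation of Ordyniak and Szeider (2021). A *classification instance* (CI) $E=E^+\uplus E^-$ is a finite collection of positive and negative *examples*. Each example maps a common finite set $\mathit{feat}(E)$ of features to $\mathbb Z$. We call an arbitrary map from $\mathit{feat}(E)$ to $\mathbb Z$ a *vector*. The encoding length of $E$ is $\|E\|$. A set of examples is *uniform* if it does not meet both classes.

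For vectors $e,e'$, let $\delta(e,e')$ be the set of features on which they differ. Then $\delta_{\max}(E)$ is the maximum of $|\delta(p,n)|$ over $p\in E^+$ and $n\in E^-$. For a set $H$ of features, $E-H$ is the CI obtained by deleting them.

We need one new notion. A CI $E$ has *width at most $k$* with *center* $\gamma$, where $\gamma$ is a vector, if
$$|\delta(p,\gamma)|+|\delta(n,\gamma)|\le k\qquad\text{for all }p\in E^+,\ n\in E^-.$$
Bounds on the width and on $\delta_{\max}$ are inherited by subsets of $E$.

**Decision trees.** A *test* is a pair $(f,\lambda)$ of a feature and an integer. It sends a vector $e$ left if $e(f)\le\lambda$, and right otherwise. It *splits* an interval $I$ of values of $f$ if $\lambda,\lambda+1\in I$.

A DT is a rooted binary tree with a test at every inner node. It is a DT *for* $E$ if the set of examples reaching each leaf is uniform. Its *depth* is the largest number of tests on a root-to-leaf path. We put $\mathrm{opt}(E)=\infty$ if there is no DT for $E$, which happens exactly if a positive and a negative example coincide. Inputs to DTD are assumed to have a DT.

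Let $\Theta(E)=\{(f,e(f)) : f\in\mathit{feat}(E),\ e\in E\}$. Let $\mathcal T_d(E)$ be the set of DTs for $E$ that have depth at most $d$ and use only tests from $\Theta(E)$.

**Observation 1.** *Let $E$ be a non-empty CI. Then $\mathrm{opt}(E)\le d$ if and only if $\mathcal T_d(E)\neq\emptyset$. If $\mathrm{opt}(E)$ is finite, it is less than $|E|$. Moreover, $\mathrm{opt}(X)\le\mathrm{opt}(E)$ for all $X\subseteq E$.*

*Proof.* A node that sends all examples reaching it to the same child can be bypassed. Afterwards there are at most $|E|$ leaves, and each threshold can be lowered to a value occurring in $E$. A DT for $E$ is also a DT for $X$. □

### 2.1 Approximation and Linear Programming

An *$r$-approximation* for DTD returns a DT for $E$ of depth at most $r\cdot\mathrm{opt}(E)$. We write $\log$ for the binary logarithm. We use the ellipsoid method in the *round-or-cut* form of Carr et al. (2000).

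**Proposition 2.** *Let $Q\subseteq[0,1]^N$ be a polytope given by a list of rational inequalities, and let $Z\subseteq Q$ be a set of 0/1 points, not given explicitly. Suppose that a procedure, given a rational point $q\in Q$, either succeeds or returns a set $J$ of coordinates such that*
$$\sum_{i\in J}q_i<1\qquad\text{and}\qquad\sum_{i\in J}z_i\ge1\ \text{ for all }z\in Z.$$
*Then one can either reach a successful call or conclude that $Z=\emptyset$. The number of calls, the length of their inputs, and the remaining work are polynomial in the encoding length of $Q$.*

*Proof.* Given a separation oracle for a polytope with 0/1 vertices, the ellipsoid method finds a point in it or reports that it is empty, in oracle-polynomial time (Grötschel, Lovász, and Schrijver 1988, Chapter 6). Apply this to the convex hull of $Z$. Until a call succeeds, the inequalities of $Q$ and the procedure act as a separation oracle. If a point of the hull is found, the procedure must succeed on it. □

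## 3 Hardness Results

The lower bound follows directly from earlier work. Fix $\Delta\ge2$ and $\varepsilon>0$, and consider HITTING SET with sets of size $\Delta$. Under the Unique Games Conjecture, it is NP-hard to approximate within $\Delta-\varepsilon$ (Khot and Regev 2008). For $\Delta\geq 3$, it is NP-hard to approximate within $\Delta-1-\varepsilon$ without that assumption (Dinur et al. 2005).

**Theorem 3.** *Fix $\Delta\ge2$ and $0<\varepsilon<1$, and restrict DTD to Boolean CIs with $\delta_{\max}=\Delta$. Under the Unique Games Conjecture, it is NP-hard to approximate within $\Delta-\varepsilon$. For $\Delta\ge3$, it is NP-hard to approximate within $\Delta-1-\varepsilon$.*

*Proof.* We use the reduction of Ordyniak and Szeider (2021). The features are the elements of the universe. The zero vector is the only positive example, and the indicator vectors of the sets are the negative examples. Thus $\delta_{\max}=\Delta$.

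In any DT for this CI, the features tested on the path of the zero vector form a hitting set. Conversely, testing the elements of a hitting set one after another gives a DT. Hence the reduction preserves approximation ratios. □

For $\Delta=2$, a recent preprint (OpenAI 2026) shows that VERTEX COVER is NP-hard to approximate within $2-\varepsilon$. This transfers to DTD in the same way.

## 4 Algorithms

This section proves the matching upper bound.

**Theorem 4.** *There is a deterministic polynomial-time algorithm that, given an instance $E$ of DTD, computes a DT for $E$ of depth at most $\delta_{\max}(E)\cdot\mathrm{opt}(E)$.*

We begin with the main step, an algorithm whose ratio is governed by the width (Subsection 4.1). We then pass from the width to the maximum difference (Subsection 4.2). These two steps incur an additive loss and take time exponential in $\delta_{\max}$. Subsection 4.3 removes both defects.

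### 4.1 An Algorithm for Instances of Small Width

**Theorem 5.** *Let $X$ be a CI of width at most $k$ with a given center, and let $d\ge1$. In time $2^{\mathcal O(k)}(\|X\|+d)^{\mathcal O(1)}$ one can either compute a DT for $X$ of depth at most $k(d+9)$ or conclude that $\mathrm{opt}(X)>d$.*

We assume that $X$ is non-uniform and $k\ge1$, since the other cases are trivial. Let $\gamma$ be the center. Replace each feature $f$ by two features with the values $\max\{e(f)-\gamma(f),0\}$ and $\max\{\gamma(f)-e(f),0\}$. Up to swapping left and right, the tests on $f$ are exactly the tests with non-negative thresholds on the two new features. So DTs translate in both directions without gaining depth.

All values are now non-negative. With $\mathrm{nz}(e)=\{f: e(f)>0\}$, we have
$$|\mathrm{nz}(p)|+|\mathrm{nz}(n)|\le k\qquad\text{for all }p\in X^+,\ n\in X^-.\tag{1}$$

**The relaxation.** For $e\in X$ and $S\subseteq\mathrm{nz}(e)$, let $e|_S$ be the vector that agrees with $e$ on $S$ and is zero elsewhere. We call these vectors *guesses*. There are at most $2^k|X|$ of them.

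For every guess $A$ and every $t\in\{1,\dots,d\}$, we introduce a variable $x_{A,t,f}$ for each feature $f$ and a variable $y_{A,t,\tau}$ for each $\tau\in\Theta(X)$. The polytope $Q$ consists of the points with coordinates in $[0,1]$ that satisfy
$$\sum_f x_{A,t,f}\le1,\qquad\sum_\tau y_{A,t,\tau}\le2^{d-t+1}\qquad\text{for all }A,t.\tag{2}$$

Each $T\in\mathcal T_d(X)$ defines a 0/1 point of $Q$. Let $v_t(A)$ be the $t$-th node on the path of $A$ through $T$, the root being the first. If $v_t(A)$ exists and is an inner node, set $x_{A,t,f}=1$ for the feature $f$ tested there, and set $y_{A,t,\tau}=1$ for every test $\tau$ in the subtree rooted there. Set all other variables to zero. The subtree has depth at most $d-t+1$, so (2) holds.

The $x$-variables will tell us which features to examine. The $y$-variables will tell us how precisely to determine their values, by means of the following lemma. The device is familiar from rectangle stabbing (Gaur, Ibaraki, and Krishnamurti 2002).

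**Lemma 6.** *Suppose that finitely many tests on a feature $f$ carry non-negative weights of total $W$, and let $\eta>0$. In polynomial time one can partition $\mathbb Z$ into intervals such that the tests splitting any one interval weigh less than $\eta$ in total. The interval containing the value of $f$ can be identified with at most $1+\log(1+W/\eta)$ tests.*

*Proof.* Scan the tests by increasing threshold and add up their weights. Whenever the sum reaches $\eta$, cut at the current test and reset the sum to zero. This gives at most $1+W/\eta$ intervals, among which we use binary search. □

**The rounding.** For integers $0\le c\le k/2$, define
$$\theta_c=\frac1{k-c}+\frac{c^2}{4k^3},\qquad \eta_c=\frac{c}{2k^2},\qquad \varphi(c)=c+\frac{c^2}{32k}.$$
Note that $\theta_c$ increases with $c$.

Algorithm 1 describes a DT as a strategy for testing an unknown example of $X$. Throughout, $Y$ is the set of examples consistent with the answers received so far. **The strategy stops as soon as $Y$ is uniform**, even in the middle of a step.

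---

**Algorithm 1** The strategy defined by a point $(x,y)\in Q$.

Initially every feature $f$ is *open* and has *load* $\ell_f=0$, and the set $S$ of *active* features is empty.

**For** $t=1,\dots,d$:

1. Let $g$ be the first example in $Y$, and put $A_t=g|_S$.
2. For every open feature $f$, add $x_{A_t,t,f}$ to $\ell_f$.
3. **While** some open feature has load at least $\theta_{|S|}$, take the first such feature $f$ and *probe* it with the test $(f,0)$. The feature is then no longer open.
   - If the value of $f$ is zero, declare $f$ *closed*.
   - Otherwise add $f$ to $S$. Apply Lemma 6 to the tests $\tau$ on $f$, with weights $y_{A_t,t,\tau}$ and $\eta=\eta_{|S|}$. *Search* for the interval $I_f$ that contains the value of $f$.

If $Y$ is still non-uniform after step $d$, the run *fails*.

---

Every example in $Y$ is non-zero on all of $S$, so $A_t$ is a guess. A feature enters $S$ only while $Y$ is non-uniform, so (1) gives $|S|\le k/2$ at all times. Running the strategy once for each example builds the tree in time polynomial in the size of $X$ and $(x,y)$. If no run fails, the result is a DT for $X$.

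The parameters are chosen for the following reason. With $c$ active features, a step pays for about $k-c$ probes. A feature activated in step $t$ costs a search of about $d-t$ tests, but it saves one probe in each of the remaining $d-t$ steps. The quadratic terms absorb the lower-order cost of the searches. We need two estimates.

**Lemma 7.** *For every integer $0\le c\le k/2$:*

*(a)* $\;1/\theta_c\le k-\varphi(c)$;

*(b)* $\;(k-2c)\,\theta_c+\sum_{j=1}^{c}(\theta_{j-1}+\eta_j)\le1$.

*Proof.* For (a), we have $k-c\ge k/2$ and $k-\varphi(c)\ge k/4$. Hence
$$\theta_c\,(k-\varphi(c))=1-\frac{c^2}{32k(k-c)}+\frac{c^2(k-\varphi(c))}{4k^3}\ \ge\ 1-\frac{c^2}{16k^2}+\frac{c^2}{16k^2}=1.$$

For (b), the first summands of the $\theta$-terms contribute
$$\frac{k-2c}{k-c}+\sum_{i=0}^{c-1}\frac1{k-i}=1-\sum_{i=0}^{c-1}\frac{c-i}{(k-c)(k-i)}\le1-\frac{c(c+1)}{2k^2}.$$
Their second summands contribute at most $k\cdot c^2/(4k^3)=c^2/(4k^2)$. The $\eta$-terms contribute $c(c+1)/(4k^2)$. The total is at most $1$. □

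We first bound the depth. The bound holds whether or not the run fails.

**Lemma 8.** *Every run of Algorithm 1 performs at most $k(d+9)$ tests.*

*Proof.* Let $c_t$ be the size of $S$ at the end of step $t$, with $c_0=0$. If the run stops during some step, let $c_t$ be the final size of $S$ for that step and all later ones.

*Probes.* Suppose that $f$ is probed in step $t$. Its load is then at least $\theta_{c_{t-1}}$, and $\theta_{c_{t-1}}\ge\theta_{c_{i-1}}$ for all $i\le t$. Therefore
$$\sum_{i\le t}\frac{x_{A_i,i,f}}{\theta_{c_{i-1}}}\ge1.$$
No feature is probed twice. Summing over the probed features and using (2) and Lemma 7(a), we find that the number of probes is at most
$$\sum_{t=1}^d\frac1{\theta_{c_{t-1}}}\le\sum_{t=1}^d\bigl(k-\varphi(c_{t-1})\bigr)=kd+\varphi(c_d)-\sum_{t=1}^d\varphi(c_t).\tag{3}$$

*Searches.* Suppose that the $j$-th active feature is activated in step $t_j$. Write the total weight used in its search as $2^{d-t_j+1}\rho_j$. By (2), the numbers $\rho_j$ belonging to any one step sum to at most $1$. By Lemma 6, the number of tests in the search is at most
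$$1+(d-t_j+1)+\log\bigl(1+2k^2\rho_j/j\bigr).$$
Since $j\le k$, we have
$$1+\frac{2k^2\rho_j}{j}\le128\Bigl(\frac kj\Bigr)^3\Bigl(1+\frac{j^2\rho_j}{64k}\Bigr).$$
Using $\log(1+u)\le2u$ for $u\ge0$, and $j\le c_{t_j}$, the number of tests in the search is therefore at most
$$(d-t_j+1)+\rho_j\frac{c_{t_j}^2}{32k}+8+3\log\frac kj .$$

Now sum over $j=1,\dots,c_d$. The first terms sum to $\sum_t c_t$, and the second terms sum to at most $\sum_t c_t^2/(32k)$. Further, $8c_d\le4k$, and $\sum_j\log(k/j)\le\log(k^k/k!)\le1.45k$. So all searches together use at most
$$\sum_{t=1}^d\varphi(c_t)+8.35k\tag{4}$$
tests. Since $\varphi(c_d)\le0.51k$, the sum of (3) and (4) is at most $k(d+9)$. □

The next lemma is the heart of the proof. It shows that a failed run separates $(x,y)$ from all DTs of depth at most $d$.

Consider a failed run, and let $p\in X^+$ and $n\in X^-$ belong to its final set $Y$. Put $U=\mathrm{nz}(p)\cup\mathrm{nz}(n)$. Let $S_t$ be the active set at the end of step $t$, so that $\emptyset=S_0\subseteq\dots\subseteq S_d\subseteq U$. For $f\in S_d$, let $t(f)$ be the step in which $f$ was activated, and let $\Theta_f$ be the set of tests in $\Theta(X)$ on $f$ that split $I_f$. We associate with the run the inequality
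$$\sum_{t=1}^d\ \sum_{f\in U\setminus S_t}x_{A_t,t,f}\ +\ \sum_{f\in S_d}\ \sum_{\tau\in\Theta_f}y_{A_{t(f)},t(f),\tau}\ \ge\ 1.\tag{5}$$
No variable occurs twice in (5).

**Lemma 9.** *Inequality (5) is violated by the point that produced the run. It is satisfied by the point of every $T\in\mathcal T_d(X)$.*

*Proof.* For the first claim, let $c=|S_d|$ and group the terms of (5) by feature. No feature of $U$ is closed, because $p$ and $n$ remain in $Y$.

A feature in $U\setminus S_d$ is thus open at the end of the run. It contributes its final load, which is less than $\theta_c$. Since $S_d\subseteq\mathrm{nz}(p)\cap\mathrm{nz}(n)$, inequality (1) shows that there are at most $k-2c$ such features.

Now let $f$ be the $j$-th active feature. Its $x$-terms are those with $t<t(f)$, so they sum to its load at the beginning of step $t(f)$. At that moment at most $j-1$ features were active. Also, either $t(f)=1$ or the preceding while-loop had left $f$ open. Hence this load is less than $\theta_{j-1}$. The $y$-terms of $f$ sum to less than $\eta_j$, by Lemma 6.

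By Lemma 7(b), the left side of (5) is less than $1$.

For the second claim, suppose that every variable in (5) is zero at the point of some $T\in\mathcal T_d(X)$. For $0\le t\le d$, let $B_t$ be the set of all vectors $e$ with
$$e(f)\in I_f\ \text{ for }f\in S_t,\qquad e(f)=0\ \text{ for }f\notin U.$$
The features in $U\setminus S_t$ are unrestricted. We have $B_0\supseteq\dots\supseteq B_d$ and $p,n\in B_d$. Moreover, $A_t\in B_{t-1}$. Indeed, $A_t$ vanishes outside $S_{t-1}$, and on $S_{t-1}$ it agrees with an example that is consistent with all earlier searches.

We show by induction on $t$ that all vectors of $B_t$ make the same first $t$ moves in $T$, where a vector that has reached a leaf stays there. This is trivial for $t=0$.

Let $t\ge1$. By induction, all vectors of $B_{t-1}$ are at the same node $v$ after $t-1$ moves. If $v$ is a leaf, we are done. Otherwise $v=v_t(A_t)$, because $A_t\in B_{t-1}$. Let $\tau=(f,\lambda)$ be the test at $v$. There are three cases.

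- If $f\notin U$, all vectors of $B_t$ are zero on $f$ and move to the same child.
- If $f\in U\setminus S_t$, then $x_{A_t,t,f}$ equals $1$ and occurs in (5). This contradicts our assumption.
- If $f\in S_t$, put $i=t(f)\le t$. Both $A_i$ and $A_t$ lie in $B_{i-1}$, so $v_i(A_i)=v_i(A_t)$ by induction. The subtree rooted at this node contains $v$, and hence $y_{A_i,i,\tau}=1$. By our assumption, $\tau$ does not split $I_f$. Thus all vectors of $B_t$ move to the same child.

This completes the induction. As $T$ has depth at most $d$, the examples $p$ and $n$ reach the same leaf, a contradiction. □

*Proof of Theorem 5.* Apply Proposition 2 to $Q$ and the set $Z$ of points of the trees in $\mathcal T_d(X)$. Given a point of $Q$, the procedure runs Algorithm 1 for every example. If no run fails, it succeeds with a DT of depth at most $k(d+9)$, by Lemma 8. Otherwise it returns the variables of (5), as Lemma 9 permits. If $Z=\emptyset$, then $\mathrm{opt}(X)>d$ by Observation 1. The running time follows because $Q$ has encoding length $2^{\mathcal O(k)}(\|X\|+d)^{\mathcal O(1)}$. □

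### 4.2 Reducing the Width

We now replace the width by the maximum difference.

**Theorem 10.** *Given an instance $E$ of DTD and an integer $\Delta\ge\delta_{\max}(E)$, one can compute a DT for $E$ of depth at most $\Delta(\mathrm{opt}(E)+12)$ in time $2^{\mathcal O(\Delta)}\|E\|^{\mathcal O(1)}$.*

Ordyniak and Szeider (2021, Lemma 13) use an arbitrary example as a reference point for all others. As a center, such an example only guarantees width $3\Delta$. We do better by first examining the features on which it differs from a farthest example of the other class. A similar idea is used for the closest string problem (Li, Ma, and Wang 2002).

**Lemma 11.** *Let $E$ be non-uniform with $\delta_{\max}(E)\le\Delta$. In polynomial time one can compute a tree of depth at most $3\Delta$ and, for each of its leaves, a set $H$ of at most $\Delta$ features and a vector $\gamma'$ with the following property. If $X$ is the set of examples reaching the leaf, then $X-H$ has width at most $\Delta-|H|$ with center $\gamma'$.*

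*Proof.* Let $\gamma$ be any positive example. Choose a negative example $n^*$ for which $R=\delta(\gamma,n^*)$ is largest. Then $|R|\le\Delta$.

For each $f\in R$, the tree determines whether the value of $f$ is $\gamma(f)$, is $n^*(f)$, or is neither. The two values and the ranges around them form at most five intervals, so three tests per feature suffice. At a leaf, these three outcomes partition $R$ into sets $R_0$, $R_1$, and $H$, respectively.

For $e\in X$, let $r(e)=|\delta(e,\gamma)\setminus R|$. Note that $\gamma$ and $n^*$ agree outside $R$. Comparing a positive example $p\in X$ with $n^*$ gives
$$|R_0|+|H|+r(p)=|\delta(p,n^*)|\le\Delta.$$
For a negative example $n\in X$, the choice of $n^*$ gives
$$|R_1|+|H|+r(n)=|\delta(n,\gamma)|\le|R|,$$
that is, $r(n)\le|R_0|$. Hence $r(p)+r(n)\le\Delta-|H|$.

Let $\gamma'$ agree with $n^*$ on $R_1$ and with $\gamma$ on the other features of $X-H$. In $X-H$, every example $e$ differs from $\gamma'$ in exactly $r(e)$ features. □

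For Boolean data, $H$ is empty. In general we must also deal with the features in $H$, and we can afford about $d$ tests for each of them. The following argument is in the spirit of the reweighting method of Brönnimann and Goodrich (1995).

**Lemma 12.** *Let $X$ be a CI, let $d\ge1$, and let $H$ be a set of $h$ features such that $X-H$ has width at most $k$ with a given center. In time $2^{\mathcal O(k)}(\|X\|+d)^{\mathcal O(1)}$ one can either compute a DT for $X$ of depth at most $h(d+2)+k(d+9)$ or conclude that $\mathrm{opt}(X)>d$.*

*Proof.* For $h=0$ this is Theorem 5, so let $h\ge1$. We use Proposition 2 again. Introduce a variable $w_\tau\in[0,1]$ for each test $\tau\in\Theta(X)$ on a feature of $H$, subject to $\sum_\tau w_\tau\le2^d$. Each $T\in\mathcal T_d(X)$ gives a feasible 0/1 point, which indicates the tests on $H$ that occur in $T$.

Given a feasible point $w$, apply Lemma 6 with $\eta=1/h$ to every $f\in H$, and perform the $h$ searches one after another. Let $W_f$ be the total weight of the tests on $f$. By concavity of the logarithm, the resulting tree has depth at most
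$$\sum_{f\in H}\bigl(1+\log(1+hW_f)\bigr)\le h+h\log(1+2^d)\le h(d+2).$$
We construct only the branches that contain examples. For each leaf, with example set $Y$, apply Theorem 5 to $Y-H$ and $d$. If every call returns a DT, attach these DTs to the leaves and succeed.

Otherwise $\mathrm{opt}(Y-H)>d$ for some leaf. Let $J$ be the set of tests in $\Theta(X)$ that split one of the $h$ intervals identified at this leaf. By Lemma 6, $\sum_{\tau\in J}w_\tau<1$.

On the other hand, every $T\in\mathcal T_d(X)$ contains a test from $J$. If it did not, each of its tests on $H$ would send all of $Y$ the same way. Bypassing these tests would then give a DT for $Y-H$ of depth at most $d$. So the procedure may return $J$. □

*Proof of Theorem 10.* If $E$ is uniform, return a leaf. Otherwise compute the tree of Lemma 11. At each leaf, apply Lemma 12 with $h=|H|$, $k=\Delta-h$, and $d=1,2,\dots$ until it returns a DT. By Observation 1, this happens for some $d\le\mathrm{opt}(E)<|E|$. After attaching these DTs, every path has length at most
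$$3\Delta+h(d+2)+(\Delta-h)(d+9)\le\Delta(\mathrm{opt}(E)+12).\qquad\square$$

### 4.3 The Exact Ratio in Polynomial Time

Theorem 10 runs in polynomial time if $\Delta=\mathcal O(\log|E|)$. For larger $\Delta$, the classical greedy algorithm already has a sufficient ratio (see Moshkov and Zielosko 2011). We include the short proof.

**Lemma 13.** *DTD has a polynomial-time $(1+2\ln|E|)$-approximation.*

*Proof.* Let $d=\mathrm{opt}(E)\ge1$, and put $P(X)=|X^+||X^-|$ for $X\subseteq E$. A test $\tau$ divides $X$ into two parts. Let $X_\tau$ be a part with the larger value of $P$. At a node with non-uniform example set $X$, the algorithm chooses a test that minimizes $P(X_\tau)$.

Walk down an optimal DT for $E$, taking the side of $X_\tau$ at each test $\tau$. The at most $d$ sets $X_\tau$ met on the way have a uniform intersection. So every positive–negative pair of $X$ fails to be contained in one of them. It follows that one of these tests satisfies $P(X_\tau)\le(1-1/d)P(X)$. The greedy tree therefore has depth at most $1+d\ln P(E)\le d(1+2\ln|E|)$. □

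We treat the case $\delta_{\max}=1$ separately.

**Lemma 14.** *DTD can be solved exactly in polynomial time if $\delta_{\max}(E)=1$.*

*Proof.* Remove duplicate examples. Suppose first that one class consists of a single example $e$. Group the other examples by the feature in which they differ from $e$ and by the sign of the difference. A test separates $e$ from members of at most one group, and each group can be cut off by one test. So a path with one test per group is optimal.

Otherwise take distinct $n,n'\in E^-$ and distinct $p,p'\in E^+$. Every positive example is at distance $1$ from both $n$ and $n'$, so it agrees with them outside $\delta(n,n')$. Likewise, every negative example agrees with $p$ outside $\delta(p,p')\subseteq\delta(n,n')$. Since $|\delta(n,n')|\le2$, at most two features are non-constant. Dynamic programming over the $\mathcal O(|E|^4)$ rectangles in these features finds an optimal DT. □

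*Proof of Theorem 4.* Uniform instances are trivial, so by Lemma 14 we may assume that $\Delta=\delta_{\max}(E)\ge2$.

Define an algorithm $\mathcal A_0$ on subsets $X\subseteq E$ as follows. If $X$ is uniform, it returns a leaf. If $\Delta\ge1+2\log|X|$, it uses Lemma 13. Otherwise $2^\Delta<2|X|^2$, and it uses Theorem 10. In all cases $\mathcal A_0$ runs in polynomial time and returns a DT of depth at most $\Delta(\mathrm{opt}(X)+12)$.

We remove the additive term by trying all possibilities for the top levels. For $i\ge1$, algorithm $\mathcal A_i$ returns a leaf if $X$ is uniform. Otherwise it tries as the root every test in $\Theta(X)$ that divides $X$ into two non-empty parts. It applies $\mathcal A_{i-1}$ to both parts and keeps the shallowest resulting tree.

One of the tests tried is the root of an optimal DT, and for this test both parts have optimum at most $\mathrm{opt}(X)-1$. Induction on $i$ therefore gives two facts.

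- If $\mathrm{opt}(X)\le i$, then $\mathcal A_i$ returns an optimal DT.
- If $\mathrm{opt}(X)\le m$ and $m\ge i$, then $\mathcal A_i$ returns a DT of depth at most $i+\Delta(m-i+12)$.

We run $\mathcal A_{24}$ on $E$. It makes at most $(2|\Theta(E)|)^{24}$ calls to $\mathcal A_0$, so it takes polynomial time. If $\mathrm{opt}(E)\le24$, the result is optimal. Otherwise its depth is at most
$$24+\Delta(\mathrm{opt}(E)-12)\le\Delta\cdot\mathrm{opt}(E),$$
because $\Delta\ge2$. □

## 5 Conclusion

We have shown that the smallest depth of a DT can be approximated within the factor $\delta_{\max}$ in polynomial time. Under the Unique Games Conjecture, this determines the approximability of DTD for every value of the maximum difference. The worst case is attained by Boolean instances with a single positive example. Branching, large domains, and the choice of the order of the tests do not increase the ratio.

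The algorithm is not practical as it stands, since it nests two ellipsoid computations inside an exhaustive search over the top levels. The exhaustive search can be dropped at the price of $12\,\delta_{\max}$ additional levels. It would be interesting to replace the linear programs by a combinatorial method, as is possible for HITTING SET. We also leave open whether the same ratio can be achieved with more than two classes, or with tests of unequal cost.
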